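# The Handshake That Holds: Unconditional Overpricing and Sharp Rates for Adaptive Market Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning in the maker–taker game of Foscari, Guidotti, Cesa-Bianchi, Chavdarova and Ferrara. Their main theorem says that learning enters the overpricing region if overpricing is assumed to increase in expectation. We remove this assumption and determine what happens to the price itself. With a proportional feasibility margin, projected stochastic gradient ascent generates persistent overpricing almost surely, for all constant step sizes and all centered i.i.d. gradient noise. The only exception is a noiseless run started with both ask parameters at zero. If the maker's noise has a finite moment of order $4/3$, the log mispricing after $T$ rounds is $(\varphi/2+o(1))\,T\log T$, where $\varphi$ is the probability of a buy. The iterates then stay in the overpricing region forever if and only if the negative part of the taker's noise has a finite moment of the same order. We obtain optimal exponents for the entry and settling times, and prove overpricing for a class of learners that includes agents driven by their own profits. Finally, under bounded illiquidity, myopic learning attains exactly the optimal long-run growth rate of wealth.

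## 1 Introduction

A price that leaves fundamentals for a day does little harm, while one that stays away for years misdirects investment. A developer who watches house prices rise for a decade builds houses, whether or not anyone needs them. When trading is delegated to learning algorithms, it therefore matters whether the distortions they create die out or accumulate.

Foscari et al. (2025) introduced a repeated game in which a *market maker* and a *market taker* both gain from higher prices. Each strategy profile has an *overpricing strength* $\mu$, and a fixed profile drives the price above fundamentals when $\mu>0$. Their main result (Theorem 3.3 there) bounds the first time at which learning reaches $\mu\ge\gamma$. It assumes a *progress condition*: below the target, the expected increment of $\mu$ is at least a positive constant.

This leaves three questions open. First, their application to projected stochastic gradient ascent (PSGA) also assumes a progress condition, so it does not decide whether gradient learners overprice. Second, their bound on the probability of remaining in the region tends to zero with the horizon. Third, the theorem concerns the parameters, and does not describe the price produced while the agents keep learning. We answer all three.

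**Contributions.**

- We characterize when PSGA generates persistent overpricing, with no progress condition (Theorem 3.4). We find the growth law $\frac{\varphi}{2}T\log T$ and the moment threshold for staying in the overpricing region forever. Under sub-Gaussian noise, with probability $1-\delta$, the strength stays above $\gamma$ after $O(e^{2\gamma/\varphi}+\log^2(1/\delta))$ rounds, and both terms are necessary.
- We give conditions, checked separately for each player, that imply persistent overpricing and an entry bound with optimal exponent (Theorem 3.2). Under the original progress condition, we extend the entry bound to an occupation bound and prove that the price diverges from fundamentals (Theorem 3.1). That condition can fail even for noiseless gradient ascent (Proposition 3.5).
- With bounded illiquidity and vanishing steps, we show that the strength converges to its supremum and that realized wealth grows at the optimal rate (Theorem 4.1). The earlier result gave one visit to a near-optimal profile, under the progress condition.

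**Modeling remarks.** The market and the parameterization are those of Foscari et al. They assume that the PSGA iterates are feasible, and we enforce this. We clip illiquidity at zero, keep the taker a fixed *fraction* inside the feasibility boundary, and prevent a single sale from taking the price arbitrarily close to zero. Their projection subtracts a fixed *amount* from the boundary. Proposition 3.5 shows that persistent overpricing can fail when this amount is positive, and our proofs cover the ask update when it is zero.

**Technical challenges.** The feasible trade size shrinks as illiquidity grows. The maker's gradient therefore tends to zero while its noise does not, and the taker's noise can erase the gradient altogether. We count the rounds in which the taker trades actively, and bound how many can occur before the maker's last visit to a given level. This inequality holds path by path, which lets us work with very few moments.

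**Related work.** Besides Foscari et al. (2025), the closest work is on processes with vanishing drift (Lamperti, 1962; Menshikov and Wade, 2010), where the growth scale of our maker's parameter already appears. Economically, the paper belongs with work on algorithmic collusion (Calvano et al., 2020; Dou et al., 2025). Appendix A gives a detailed comparison.

## 2 Model

We recall the model of Foscari et al. (2025), with rounds numbered from $t=0$. The market price, the fundamental price and the mispricing are
$$P_{t+1}=(P_t+\delta_t)\varepsilon_{t+1},\qquad F_{t+1}=F_t\varepsilon_{t+1},\qquad M_t=\log(P_t/F_t),$$
where $F_0=P_0>0$ and $\delta_t$ is the price impact. The shocks $\varepsilon_t>0$ are i.i.d., with mean one and finite variance.

**Definition 1 (Persistent overpricing).** Play generates persistent overpricing if $M_t\to\infty$ almost surely.

### 2.1 Two-player game

Player $p\in\{\mathbb M,\mathbb T\}$ has cash $C^p_t$, inventory $I^p_t$ and wealth $W^p_t=C^p_t+P_tI^p_t$. Holdings start above thresholds $\underline C,\underline I\ge0$ and must remain above them. In each round the maker posts $\alpha_t\ge0\ge\beta_t$, and the taker buys a signed quantity $Q_t$ at unit price $P_t+\delta_t$. The impact is $\alpha_t\sqrt{Q_t}$ for a buy and $\beta_t\sqrt{-Q_t}$ for a sale.

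### 2.2 Strategy profiles

A profile consists of nonnegative ask parameters $(v_t,k_t)$ and bid parameters $(\bar v_t,\bar k_t)$. The maker controls $v_t,\bar v_t$ and the taker controls $k_t,\bar k_t$. Put
$$A_t=\min\Big\{I^{\mathbb M}_t-\underline I,\frac{C^{\mathbb T}_t-\underline C}{P_t}\Big\},\qquad B_t=\min\Big\{I^{\mathbb T}_t-\underline I,\frac{C^{\mathbb M}_t-\underline C}{P_t}\Big\}.$$
The maker posts $\alpha_t=v_tP_t/\sqrt{A_t}$ and $\beta_t=-\bar v_tP_t/\sqrt{B_t}$. The taker draws a coin $b_t$, and trades $Q_t=k_t^2A_t$ if $b_t=1$ and $Q_t=-\bar k_t^2B_t$ otherwise.

The initial profile is deterministic. Let $\mathcal F_t$ be the history up to and including the profile of round $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Given $\mathcal F_t$, the coin is Bernoulli with a fixed parameter $\varphi\in(0,1)$. The shock $\varepsilon_{t+1}$ is independent of $(\mathcal F_t,b_t)$. With $x_t=v_tk_t$ and $y_t=\bar v_t\bar k_t$,
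$$M_T=\sum_{t<T}\big[b_t\log(1+x_t)+(1-b_t)\log(1-y_t)\big].\tag{1}$$
A player's expected gain in round $t$ is a positive multiple of $\varphi x_t-(1-\varphi)y_t$.

Let $f(v)$ be the positive root $k$ of $k^2+vk^3=1$, and let $\bar f(v)=\min\{1,1/v\}$. A profile is *feasible* if $k<f(v)$ and $\bar k<\bar f(\bar v)$. These inequalities say that $k^2(1+x)<1$, $\bar k<1$ and $y<1$. Thus any sequence of feasible profiles keeps the price positive and the holdings above their thresholds.

The function $f$ is continuous and decreasing, $vf(v)=f(v)^{-2}-1$ is increasing, and
$$\tfrac34(1+v)^{-1/3}\le f(v)\le(1+v)^{-1/3},\qquad \lim_{v\to\infty}v^{1/3}f(v)=1.\tag{2}$$
The two bounds follow by substitution in $k^2+vk^3$, and the limit follows from $vf^3=1-f^2$. In particular, $k_t\le1$ and $x_t\le v_t^{2/3}$.

**Assumption 1 (Bid margin).** All profiles are feasible, and $y_t\le1-e^{-\lambda}$ for a constant $\lambda>0$.

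This assumption is in force throughout. The bid projection of Foscari et al. satisfies the inequality whenever its margin is positive.

**Definition 2 (Strength, entry and settling).** The overpricing strength is $\mu_t=\varphi\log(1+x_t)+(1-\varphi)\log(1-y_t)$. For $\gamma>0$, the entry time and the settling time are
$$\tau_\gamma=\inf\{t:\mu_t\ge\gamma\},\qquad L_\gamma=\inf\{T:\mu_t\ge\gamma\text{ for all }t\ge T\}.$$

## 3 Learning dynamics in the myopic case

### 3.1 Progressive schemes

We begin by drawing stronger conclusions from the progress condition of Foscari et al. Writing $\ell>0$ for their target plus their buffer, its drift requirement is
$$\mathbb E_t[\mu_{t+1}-\mu_t]\ge\nu\,\mathbf 1\{\mu_t<\ell\}\quad\text{for all }t,\tag{3}$$
with $\nu>0$.

**Theorem 3.1 (From entry to persistent overpricing).** *Assume (3). Let $\zeta_t=\mu_{t+1}-\mathbb E_t\mu_{t+1}$, $G=(\ell-\mu_0)_+$ and $O_T=\#\{0\le t\le T:\mu_t<\ell\}$.*

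*(a) If $\zeta_t$ is conditionally $\sigma$-sub-Gaussian, then for all integers $n,T\ge1$ with $\nu n>G$,*
$$\mathbb P(O_T>n)\le\exp\Big(-\frac{(\nu n-G)^2}{2\sigma^2T}\Big).$$

*(b) If $\sup_t\mathbb E|\zeta_t|^q<\infty$ for some $q\in(1,2]$, then almost surely $O_T/T\to0$ and $\liminf_T M_T/T\ge\ell$.*

The case $n=T$ of (a) is their entry bound, since $\{O_T>T\}=\{\tau_\ell>T\}$. Smaller $n$ shows that, with high probability, only $O(\sqrt T)$ of the first $T$ rounds fall below the level.

### 3.2 Decentralized conditions

Condition (3) concerns the joint effect of both players on $\mu_t$. We replace it by one condition per player.

**Definition 3 (Responsive maker).** There are $m,\sigma>0$ and $q\in(1,2]$ such that, for all $t$,
$$v_{t+1}\ge v_t+mk_t+\zeta_t,\tag{4}$$
where $\zeta_t$ is $\mathcal F_{t+1}$-measurable, $\mathbb E_t\zeta_t=0$ and $\mathbb E_t|\zeta_t|^q\le\sigma^q$.

**Definition 4 (Active taker).** There are $\theta,\omega\in(0,1]$ and an integer $H\ge1$ with the following property. Call round $s$ *active* if $k_s\ge\theta(1+v_s)^{-1/3}$. For every $t$, given $\mathcal F_t$, one of the rounds $t+1,\dots,t+H$ is active with probability at least $\omega$.

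A responsive maker follows its own gradient on average, and its noise may depend on the whole history. By (2), an active taker is one that occasionally uses a fixed fraction of the feasible size. The bid parameters are arbitrary, subject to Assumption 1.

**Theorem 3.2 (Decentralized overpricing).** *Suppose the maker is responsive and the taker is active. Let $r=\max\{2,\,q/(2q-2)\}$.*

*(a) There is a constant $C$, depending only on $\varphi$, $\lambda$ and the constants in Definitions 3 and 4, such that for all $\gamma>0$ and $\delta\in(0,1)$,*
$$\mathbb P\big(\tau_\gamma\le Ce^{r\gamma/\varphi}\log(2/\delta)\big)\ge1-\delta.$$

*(b) Almost surely, $\liminf_T M_T/(T\log T)>0$.*

*(c) For every $q\in(1,2]$, part (a) is false with any exponent smaller than $r$.*

To state concrete rules, let $\Pi$ denote projection onto an interval. A *cap* is a continuous nonincreasing function $h$ on $[0,\infty)$ with $0<h<f$ and $v^{1/3}h(v)\to\rho>0$. The main example is $h=(1-\epsilon)f$. Every cap satisfies $h(v)\ge\theta_0(1+v)^{-1/3}$ for some $\theta_0\in(0,1]$. The strict inequality $h<f$ serves only to keep holdings strictly above their thresholds. Our analysis of PSGA and of the sum (1) also applies to $h=f$.

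Our first application needs no gradient oracle.

**Corollary 3.3 (Learning from realized profits).** *Suppose the shocks are not constant, and let $R^p_t=(W^p_{t+1}-W^p_t)/(P_tI^p_t)$. Fix a cap $h$ and $\eta,\eta',v_{\min}>0$, with $v_0\ge v_{\min}$. Suppose the ask parameters change only after buys, according to*
$$v_{t+1}=\max\{v_{\min},\,v_t+\eta R^{\mathbb M}_t/v_t\},\qquad k_{t+1}=\Pi_{[0,h(v_{t+1})]}(k_t+\eta'R^{\mathbb T}_t).$$
*Then Theorem 3.2(a) and (b) hold with $r=2$.*

### 3.3 Projected stochastic gradient ascent

**Algorithm 1 (PSGA).** Fix a cap $h$, steps $\eta,\eta'>0$ and $0\le k_0\le h(v_0)$. In round $t$, independently of $\mathcal F_t$, draw $a_t\sim\mathrm{Bernoulli}(\varphi)$ and an independent copy $(\xi_t,\xi'_t)$ of a centered integrable pair $(\xi,\xi')$. If $a_t=1$, set
$$v_{t+1}=\big(v_t+\eta(k_t+\xi_t)\big)_+,\qquad k_{t+1}=\Pi_{[0,h(v_{t+1})]}\big(k_t+\eta'(v_t+\xi'_t)\big).$$
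If $a_t=0$, keep the ask parameters and update the bid parameters by any rule respecting Assumption 1, such as a projected gradient step.

The coin $a_t$ may equal $b_t$. We call a run *frozen* if $v_0=k_0=0$ and $\xi=\xi'=0$ almost surely. Write $\xi'_-=\max\{-\xi',0\}$. The following is our main result.

**Theorem 3.4 (Unconditional overpricing).** *A frozen run of Algorithm 1 has $M_t\le0$ for all $t$. Every other run has the following properties.*

*(a) Almost surely, $\tau_\gamma<\infty$ for every $\gamma$, and $M_T/T\to\infty$.*

*(b) If $\mathbb E|\xi|^{4/3}<\infty$, then almost surely*
$$\frac{v_t}{t^{3/4}}\to\Big(\frac{4\varphi\eta\rho}{3}\Big)^{3/4}\qquad\text{and}\qquad\frac{M_T}{T\log T}\to\frac\varphi2.$$

*(c) Let $\mathbb E|\xi|^{4/3}<\infty$. If $\mathbb E(\xi'_-)^{4/3}<\infty$, then almost surely $\mu_t=\frac\varphi2\log t+O(1)$, so $L_\gamma<\infty$ for every $\gamma$. Otherwise, almost surely $\mu_t\le0$ infinitely often.*

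*(d) If $\xi$ and $\xi'$ are sub-Gaussian, there is a constant $C$ such that for all $\gamma>0$ and $\delta\in(0,1)$,*
$$\mathbb P\Big(L_\gamma\le C\big(e^{2\gamma/\varphi}+\log^2(2/\delta)\big)\Big)\ge1-\delta.$$
*If $\xi$ is a nondegenerate Gaussian, there is a constant $C'$ such that $\mathbb P(L_\gamma>T)\ge e^{-C'\sqrt T}$ for all $\gamma>0$ and all large $T$.*

Both terms in (d) are needed. The Gaussian lower bound forces $\log^2(1/\delta)$. Part (b) and $x_t\le v_t^{2/3}$ give $\mu_t\le\frac\varphi2\log t+O(1)$, so even the first entry takes order $e^{2\gamma/\varphi}$ rounds. The limit $\varphi/2$ does not depend on the steps, the noise, the cap, the initial profile or the bid rule.

The next result explains our choice of projection.

**Proposition 3.5 (A fixed additive margin stops overpricing).** *Run Algorithm 1 without noise, with $\eta\le2$ and with $h$ replaced by $f-\epsilon$, where $\epsilon\in(0,1)$. From every start with $0\le k_0\le f(v_0)-\epsilon$, the iterates are well defined and $\sup_tM_t<\infty$ almost surely. Condition (3) fails for all $\ell,\nu>0$. It also fails, for all $\ell\ge0$ and $\gamma,\nu>0$, when $\mu_t$ is replaced by*
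$$s_t=1+x_t-e^{\gamma/\varphi}(1-y_t)^{-(1-\varphi)/\varphi}.$$

The PSGA assumption of Foscari et al. implies this drift condition for $s_t$, so their corollary does not apply to these runs. Moreover, such a run may start with $\mu_0>0$. Entry into the overpricing region therefore does not by itself imply persistent overpricing.

## 4 Farsighted objectives under bounded illiquidity

In Section 3, the ask side can outgrow any bid behavior. We now impose $v\le V$ and $\bar v\le\bar V$, with $V,\bar V>0$, so that both sides matter. The supremum of the strength and the corresponding growth rate of wealth are
$$\mu^\star=\varphi\log\big(1+Vf(V)\big),\qquad J^\star=\max\{\mu^\star+\mathbb E\log\varepsilon_1,\,0\}.$$

**Algorithm 2 (PSGA with vanishing steps).** Fix margins $\epsilon_t\in(0,1)$ decreasing to zero. Fix four deterministic positive step sequences, each with infinite sum and finite sum of squares. Draw $a_t$ and a centered noise vector $(\xi_t,\xi'_t,\bar\xi_t,\bar\xi'_t)$ of finite variance as in Algorithm 1. If $a_t=1$, update only
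$$v_{t+1}=\Pi_{[0,V]}\big(v_t+\eta_t(k_t+\xi_t)\big),\qquad k_{t+1}=\Pi_{[0,(1-\epsilon_{t+1})f(v_{t+1})]}\big(k_t+\eta'_t(v_t+\xi'_t)\big).$$
If $a_t=0$, update only
$$\bar v_{t+1}=\Pi_{[0,\bar V]}\big(\bar v_t-\bar\eta_t(\bar k_t+\bar\xi_t)\big),\qquad \bar k_{t+1}=\Pi_{[0,(1-e^{-\lambda})\bar f(\bar v_{t+1})]}\big(\bar k_t-\bar\eta'_t(\bar v_t+\bar\xi'_t)\big).$$
The initial parameters lie in the corresponding intervals.

**Theorem 4.1 (Myopic learning attains the farsighted optimum).** *If the run is not frozen, then almost surely*
$$(v_t,k_t)\to(V,f(V)),\qquad y_t\to0,\qquad\mu_t\to\mu^\star,\qquad M_T/T\to\mu^\star.$$
*If also $\underline C,\underline I>0$ and $\mathbb E|\log\varepsilon_1|<\infty$, then $T^{-1}\log W^p_T\to J^\star$ for both players, almost surely and in $L^1$. Under the same conditions, every adapted sequence of feasible profiles with $v_t\le V$ has $\limsup_T T^{-1}\log W^p_T\le J^\star$ almost surely.*

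The four step sequences need not be related, so the players do not have to agree on a time scale.

## 5 Conclusion

In this market, persistent overpricing follows from the learning rules themselves, and its rate can be computed exactly. Heavy-tailed noise can knock the parameters out of the overpricing region infinitely often without stopping the mispricing from diverging. The form of the trading constraint matters more: without noise, an additive margin keeps the mispricing bounded above, while a proportional one does not. The model contains no force that pulls prices back to fundamentals, and it remains open how strong such a force must be to offset learning.

## A Related Work Discussion

The model, the feasibility region, the strength $\mu$ and the block updates are due to Foscari et al. (2025). Theorems 3.1, 3.2 and 3.4 above improve their Theorem 3.3 and its PSGA corollary. Theorem 4.1 is an unconditional and exact counterpart of their Theorem 4.2. We know of no earlier unconditional result on the realized price under noisy learning in this game. Recent work on learning in markets treats other mechanisms, such as competition among makers (Onger and Foscari, 2026) and herding (Aldridge, 2026).

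A second strand concerns processes on the half-line with drift of order $v^{-\beta}$. Menshikov and Wade (2010, Theorems 2.1 and 2.4), building on Lamperti (1962), prove transience with more than $1+\beta$ moments and a strong law at scale $t^{1/(1+\beta)}$ with more than $2+2\beta$ moments. Our limit for $v_t$ has their form with $\beta=1/3$, and we borrow their use of the power $1+\beta$. Their theorems do not apply directly, because our drift depends on $k_t$, which can vanish at arbitrarily large $v_t$. Our strong law also needs $4/3$ moments where theirs needs more than $8/3$. Georgiou et al. (2018) classify recurrence for heavy-tailed chains of this kind.

A third strand is drift analysis and stochastic approximation. Occupation bounds under drift conditions go back to Hajek (1982). Lemmas B.1 and B.4 use the classical last-visit decomposition behind the reflection formula of Skorokhod (1961). That noise prevents convergence to unstable points is known from Pemantle (1990); see also Mertikopoulos et al. (2020). Our unstable point is a corner of the constraint set, and we exclude it directly.

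## B Technical appendix

The letters $c,C$ denote positive constants that may change from line to line and do not depend on $t,T,\gamma,\delta$. For a sequence $(\zeta_t)$, write $N_t=\sum_{s<t}\zeta_s$ and $N_T^*=\max_{t\le T}|N_t|$. We use the following standard facts (von Bahr and Esseen, 1965; Hall and Heyde, 1980; Chow and Teicher, 1997).

- **(F1)** For martingale differences with $\mathbb E|\zeta_t|^q\le\sigma^q$ and $q\in(1,2]$, we have $\mathbb P(N_T^*\ge z)\le2T\sigma^q/z^q$. Also, $N_T^*=o(T^\beta)$ almost surely for every $\beta>1/q$.
- **(F2)** For conditionally $\sigma$-sub-Gaussian martingale differences, $\mathbb P(\max_{t\le T}(\pm N_t)\ge z)\le e^{-z^2/(2\sigma^2T)}$ for each sign.
- **(F3)** For centered i.i.d. variables with a finite moment of order $q\in[1,2)$, we have $N_T^*=o(T^{1/q})$ almost surely.
- **(F4)** For independent centered variables, $\mathbb E|\sum X_t|\ge c\,\mathbb E(\sum X_t^2)^{1/2}$, with an absolute constant $c$.

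### B.1 Proof of Theorem 3.1

We start with a deterministic inequality.

**Lemma B.1 (Last visit).** *Let $z_{t+1}\ge z_t+d_t+\zeta_t$ with $d_t\ge0$, and fix $R\in\mathbb R$ and $d>0$. If more than $n$ rounds $t\in\{0,\dots,T\}$ satisfy both $z_t\le R$ and $d_t\ge d$, then*
$$nd\le R-z_0+\max_{t\le T}(-N_t).$$

*Proof.* Let $s$ be the last such round. At least $n$ earlier rounds have $d_t\ge d$, so $R\ge z_s\ge z_0+nd+N_s$. ∎

*Proof of Theorem 3.1.* Apply the lemma with $z_t=\mu_t$, $d_t=\mathbb E_t[\mu_{t+1}-\mu_t]$, $R=\ell$ and $d=\nu$. The event $O_T>n$ implies $\max_{t\le T}(-N_t)\ge\nu n-G$, and (F2) gives (a). This part does not use the bid margin.

For (b), the lemma and (F1) give $O_T\le1+(G+N_T^*)/\nu=o(T)$ almost surely. Put
$$X_t=\min\{\log(1+x_t),\,(\ell+\lambda)/\varphi\},\qquad Y_t=\log(1-y_t)\in[-\lambda,0].$$
The martingale differences $(b_t-\varphi)(X_t-Y_t)$ are bounded, so (1) and (F1) give
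$$M_T\ge\sum_{t<T}\big[\varphi X_t+(1-\varphi)Y_t\big]-o(T).$$
Every summand is at least $-\lambda$. When $\mu_t\ge\ell$, the summand is at least $\ell$, whether or not $X_t$ is truncated. Hence $M_T\ge\ell T-(\ell+\lambda)O_T-o(T)$. ∎

### B.2 Proof of Theorem 3.2(a) and (b)

Let $K_T$ be the number of active rounds in $\{1,\dots,T\}$. If round $t$ is active and $v_t\ge R\ge1$, then
$$x_t\ge\theta v_t(2v_t)^{-1/3}\ge\tfrac\theta2R^{2/3}.\tag{5}$$

**Lemma B.2.** *Suppose the taker is active and (4) holds for some real random variables $\zeta_t$.*

*(i) With $J=\lfloor T/H\rfloor$, we have $\mathbb P(K_T\le\omega J/2)\le e^{-\omega J/8}$.*

*(ii) For every $R\ge0$, at most $1+(R+N_T^*)(1+R)^{1/3}/(m\theta)$ active rounds $t\le T$ have $v_t\le R$.*

*(iii) We have $v_T\ge\big(m\theta(K_T-1)_+/2\big)^{3/4}-1-2N_T^*$.*

*(iv) If $R_T\ge1$ and $(R_T+N_T^*)R_T^{1/3}=o(T)$ almost surely, then almost surely, for all large $T$,*
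$$M_T\ge\frac{\varphi\omega}{4H}\,T\log\Big(1+\tfrac\theta2R_T^{2/3}\Big)-\lambda T.$$

*Proof.* (i) Consider $J$ consecutive windows of length $H$. The number of windows containing an active round stochastically dominates $\mathrm{Bin}(J,\omega)$. Apply the Chernoff bound.

(ii) Apply Lemma B.1 with $z_t=v_t\ge0$, $d_t=mk_t$ and $d=m\theta(1+R)^{-1/3}$.

(iii) Let $R=v_T+2N_T^*$. Summing (4) gives $v_t\le v_T-(N_T-N_t)\le R$ for all $t\le T$. Part (ii) holds pathwise, so it applies to this $R$ and yields $K_T-1\le2(1+R)^{4/3}/(m\theta)$. Solve for $v_T$.

(iv) Part (i) and the Borel–Cantelli lemma give $\liminf K_T/T\ge\omega/(2H)$. By (F1), $\sum_{t<T}(b_t-\varphi)\mathbf 1\{t\text{ active}\}=o(T)$. Thus the active buy rounds have lower density at least $\varphi\omega/(2H)$. By (ii), only $o(T)$ of those before $T$ have $v_t\le R_T$. Apply (5) to the others, and bound each remaining term of (1) below by $-\lambda$. ∎

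*Proof of (a).* Let $R=(2/\theta)^{3/2}e^{3(\gamma+\lambda)/(2\varphi)}$. By (5), an active round with $v_t>R$ has $\mu_t\ge\gamma$. Choose $T$ such that $J=\lfloor T/H\rfloor$ satisfies
$$\omega J\ge8\log4,\qquad\frac{\omega J}2\ge1+\frac{\big(R+\sigma(8T)^{1/q}\big)(1+R)^{1/3}}{m\theta}.$$
This is possible with
$$T\le C\max\{R^{4/3},R^{q/(3q-3)}\}\le Ce^{r\gamma/\varphi}.$$
By (F1) and Lemma B.2(i), with probability at least $1/2$ both $N_T^*\le\sigma(8T)^{1/q}$ and $K_T>\omega J/2$. On this event, Lemma B.2(ii) gives an active round with $v_t>R$, so $\tau_\gamma\le T$.

The hypotheses hold with the same constants for the process restarted at time $jT$, conditionally on $\mathcal F_{jT}$. Therefore $\mathbb P(\tau_\gamma>jT)\le2^{-j}$. Take $j=\lceil\log_2(1/\delta)\rceil$. ∎

*Proof of (b).* Fix $\beta\in(1/q,1)$ and let $R_T=T^{1-\beta}$. Since $\beta>1/2$, (F1) gives
$$(R_T+N_T^*)R_T^{1/3}=O(T^{\beta+(1-\beta)/3})=o(T).$$
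Apply Lemma B.2(iv). ∎

Part (c) uses PSGA and is proved in Section B.5.

### B.3 Proof of Corollary 3.3

On a buy round, the updates of cash and inventory give
$$R_t^{\mathbb M}=x_t+\Big(1-\frac{Q_t}{I^{\mathbb M}_t}\Big)(1+x_t)(\varepsilon_{t+1}-1),\qquad R_t^{\mathbb T}=x_t+\Big(1+\frac{Q_t}{I^{\mathbb T}_t}\Big)(1+x_t)(\varepsilon_{t+1}-1),$$
with $0\le Q_t\le I_t^{\mathbb M}$. Hence (4) holds with $m=\varphi\eta$ and
$$\zeta_t=\eta(b_t-\varphi)k_t+\eta b_t\Big(1-\frac{Q_t}{I_t^{\mathbb M}}\Big)\Big(k_t+\frac1{v_t}\Big)(\varepsilon_{t+1}-1).$$
These variables are conditionally centered. Their conditional variance is bounded because $k_t\le1$ and $v_t\ge v_{\min}$. So the maker is responsive with $q=2$.

Choose $e_0>0$ with $\mathbb P(\varepsilon_1\ge1+e_0)>0$. If $b_t=1$ and $\varepsilon_{t+1}\ge1+e_0$, then $R_t^{\mathbb T}\ge e_0$, and so $k_{t+1}\ge\min\{\eta'e_0,h(v_{t+1})\}$. The taker is therefore active with $H=1$ and $\theta=\min\{\eta'e_0,\theta_0\}$. ∎

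### B.4 Proof of Theorem 3.4

A frozen run has $x_t=0$ for all $t$, so $M_t\le0$ by (1). For all other runs we first verify the decentralized conditions.

**Lemma B.3.** *Algorithm 1 satisfies (4) with*
$$m=\varphi\eta,\qquad\zeta_t=\eta(a_t-\varphi)k_t+\eta a_t\xi_t,$$
*and equality holds in (4) whenever $v_{t+1}>0$. If the run is not frozen, the taker is active with $H=2$.*

*Proof.* The first claim is the identity $v_{t+1}=(v_t+mk_t+\zeta_t)_+$.

If $a_s=1$ and $v_s+\xi'_s\ge e_0>0$, then $k_{s+1}\ge\min\{\eta'e_0,h(v_{s+1})\}$. Round $s+1$ is then active with $\theta=\min\{\eta'e_0,\theta_0\}$. It suffices to find $e_0$ such that, given $\mathcal F_t$, this happens for some $s\in\{t,t+1\}$ with probability bounded below. There are four cases.

- If $\xi'$ is not almost surely zero, choose $e_0$ with $\mathbb P(\xi'\ge e_0)>0$ and take $s=t$.
- If $\xi'=0$ but $\xi$ is not almost surely zero, choose $e_0$ with $\mathbb P(\eta\xi\ge e_0)>0$. The event $\{a_t=a_{t+1}=1,\ \eta\xi_t\ge e_0\}$ works with $s=t+1$.
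- If both noises vanish and $v_0>0$, then $v_t\ge v_0$ for all $t$. Take $e_0=v_0$ and $s=t$.
- If both vanish and $v_0=0<k_0$, then $v\ge\eta k_0$ from the first ask update onward. The event $\{a_t=a_{t+1}=1\}$ works with $e_0=\eta k_0$ and $s=t+1$. ∎

The first term of $\zeta_t$ is a bounded martingale difference, and the second is i.i.d. and centered. By (F1) and (F3), almost surely
$$N_T^*=o(T),\qquad\text{and}\qquad N_T^*=o(T^{3/4})\ \text{ if }\ \mathbb E|\xi|^{4/3}<\infty.\tag{6}$$

*Proof of (a).* By (6), Lemma B.2(iv) applies to each constant integer $R_T=R\ge1$. Letting $R\to\infty$ gives $M_T/T\to\infty$. By Lemma B.2(i) and (ii), there are active rounds with arbitrarily large $v_t$. Then (5) gives $\sup_t\mu_t=\infty$. ∎

Call an ask update at time $t$ *clean* if $\xi'_t\ge1/\eta'-v_t$. The argument of the taker's projection is then at least one. Hence $k=h(v)$ from that update until the next ask update.

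*Proof of (b).* Lemma B.2(i) and (iii), together with (6), show that almost surely
$$v_t\ge ct^{3/4}\quad\text{for all large }t.\tag{7}$$

We claim that the set $D=\{t:k_t=h(v_t)\}$ has density one. Let $t_1<t_2<\cdots$ be the ask update times. The pairs $(\xi'_{t_j},\,t_{j+1}-t_j)$ are i.i.d. with independent components, and the second component has mean $1/\varphi$. Fix an integer $n$. By the strong law, the rounds whose most recent ask update had $\xi'<-n$ have density $\mathbb P(\xi'<-n)$. By (7), every sufficiently late update with $\xi'\ge-n$ is clean. Letting $n\to\infty$ proves the claim.

Set $u_t=v_t-N_t$. By (6) and (7), $u_t/v_t\to1$ and $u_t\to\infty$. For large $t$ equality holds in (4), so $u_{t+1}-u_t=\varphi\eta k_t$. These increments are bounded, and the mean value theorem gives
$$u_{t+1}^{4/3}-u_t^{4/3}=\big(\tfrac43\varphi\eta+o(1)\big)\,v_t^{1/3}k_t.$$
The factor $v_t^{1/3}k_t$ lies in $[0,1]$ and tends to $\rho$ along $D$. Averaging yields $u_t^{4/3}/t\to\frac43\varphi\eta\rho$, which is the first limit.

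It follows that $x_t=O(\sqrt t)$, and that $x_t/\sqrt t$ has a positive limit along $D$. There are $(\varphi+o(1))T$ buy rounds before $T$, and each contributes between $0$ and $\frac12\log T+O(1)$ to (1). All but $o(T)$ of them lie in $D\cap[T/\log T,T]$, and each of these contributes $(\frac12+o(1))\log T$. The sell rounds contribute $O(T)$ in total. This gives the second limit. ∎

*Proof of (c).* For every $z>0$, the series $\sum_t\mathbb P(\xi'<-zt^{3/4})$ converges if and only if $\mathbb E(\xi'_-)^{4/3}<\infty$.

Suppose the moment is finite. By (7) and the Borel–Cantelli lemma, all late ask updates are clean, so $D$ contains all large $t$. Then $x_t/\sqrt t$ has a positive limit, and Assumption 1 gives $\mu_t=\frac\varphi2\log t+O(1)$.

Suppose it is infinite, and take $z>(4\varphi\eta\rho/3)^{3/4}$. The events $\{a_t=1,\ \xi'_t<-zt^{3/4}\}$ are independent and their probabilities have infinite sum, so infinitely many occur. By (b), at all late occurrences $k_t+\eta'(v_t+\xi'_t)<0$. Then $k_{t+1}=0$ and $\mu_{t+1}\le0$. ∎

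*Proof of the upper bound in (d).* The variables $\zeta_t$ are now conditionally sub-Gaussian. By Lemma B.2(i) and (F2), for any fixed $c_0>0$,
$$\mathbb P\big(K_t\le\omega\lfloor t/2\rfloor/2\ \text{ or }\ N^*_t>c_0t^{3/4}\big)\le Ce^{-c\sqrt t}.$$
Choose $c_0$ small. Outside this event, Lemma B.2(iii) gives $v_t\ge c_1t^{3/4}$ for $t\ge t_0$, with deterministic $c_1>0$ and $t_0$. Also,
$$\mathbb P(\xi'_t<1/\eta'-c_1t^{3/4})\le Ce^{-ct^{3/2}}.$$
Sum these bounds over $t\ge T/2$, and add the probability that no ask update occurs in $[T/2,T)$. For large $T$, with probability at least $1-Ce^{-c\sqrt T}$, every $t\ge T$ satisfies $k_t=h(v_t)$ and $v_t\ge c_1t^{3/4}$.

On this event $\mu_t\ge\frac\varphi2\log t-C$ for all $t\ge T$. Take $T$ to be a sufficiently large multiple of $e^{2\gamma/\varphi}+\log^2(2/\delta)$. ∎

*Proof of the lower bound in (d).* Observed at ask updates, $(v,k)$ is a time-homogeneous Markov chain. Fix $j\ge0$ and a state with $v\le2^{j+1}$. Let $S$ be the sum of the maker's noise over the next $n_j=\lceil2^{4j/3}\rceil$ updates.

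Suppose $v$ stays above $2^j$ throughout these updates. Then no clipping occurs, and $k\le2^{-j/3}$ by (2). The final value of $v$ is at most
$$2^{j+1}+\eta n_j2^{-j/3}+\eta S\le(2+2\eta)2^j+\eta S.$$
This is impossible if $\eta S\le-(2+2\eta)2^j$. Since $S$ is Gaussian and $2^j/\sqrt{n_j}\le2^{j/3}$, the chain reaches $\{v\le2^j\}$ with probability at least $\exp(-C2^{2j/3})$.

From $v\le1$, one update with $\xi\le-1-1/\eta$ gives $v=0$. Apply the strong Markov property at successive dyadic levels and sum the geometric series in the exponent. From any state with $v\le R$, where $R\ge1$, the chain reaches $v=0$ with probability at least $\exp(-CR^{2/3})$.

By (b), $\mathbb P(v_T\le CT^{3/4})\ge1/2$ for large $T$. Hence, with probability at least $e^{-C'\sqrt T}$, some $t\ge T$ has $v_t=0$. At that time $\mu_t\le0$, so $L_\gamma>T$. ∎

### B.5 Proof of Theorem 3.2(c)

A noiseless run of Algorithm 1 with $v_0>0$ satisfies Definitions 3 and 4 for every $q$. By Theorem 3.4(b), almost surely $\tau_\gamma\ge ce^{2\gamma/\varphi}$ for all large $\gamma$. So the exponent is at least $2$.

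For the other bound, let $e^{\gamma/\varphi}>2$ and run Algorithm 1 from
$$v_0=(e^{\gamma/\varphi}/2)^{3/2}>1,\qquad k_0=h(v_0)\le v_0^{-1/3}.$$
Let $\xi'$ be uniform on $\{-1,1\}$. With $\kappa=k_0^{q/(q-1)}$, let $\xi=k_0(1-\kappa)/\kappa$ with probability $\kappa$, and $\xi=-k_0$ otherwise. Then $\mathbb E\xi=0$ and
$$\mathbb E|\xi|^q\le k_0^q+k_0^q\kappa^{1-q}\le2.$$
By Lemma B.3 and the first case of its proof, the constants in Definitions 3 and 4 can be chosen independently of $\gamma$.

Until the positive value of $\xi$ is drawn, the ask parameters remain at $(v_0,k_0)$, and $\mu_t\le\varphi\log(1+v_0^{2/3})<\gamma$. Therefore $\mathbb P(\tau_\gamma>T)\ge(1-\kappa)^T$, where
$$1/\kappa\ge v_0^{q/(3q-3)}=(e^{\gamma/\varphi}/2)^{q/(2q-2)}.$$
So the exponent is at least $q/(2q-2)$. ∎

### B.6 Proof of Proposition 3.5

Let $v^\dagger=f^{-1}(\epsilon)$. Implicit differentiation gives $|f'|=f^2/(2+3vf)\le1/2$. If $v_t\le v^\dagger$, then $k_t\le f(v_t)-\epsilon\le(v^\dagger-v_t)/2$, and $\eta\le2$ gives $v_{t+1}\le v^\dagger$. Thus the projection interval is never empty.

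Since $v_{t+1}^2-v_t^2\ge2\eta a_tx_t$, summing and taking expectations gives
$$\mathbb E\sum_tx_t\le\frac{(v^\dagger)^2}{2\eta\varphi}.$$
Hence $\sup_tM_t\le\sum_tx_t<\infty$ and $x_t\to0$ almost surely.

Suppose (3) holds. Since $x_t\to0$, we have $\mu_t<\ell$ for all large $t$, so the drift is eventually at least $\nu$ in every round. The process $\mu_t$ is bounded, so its martingale part is $o(t)$ by (F1). Then $\mu_t\to\infty$, a contradiction. The same argument applies to $s_t$, which is bounded and satisfies $\limsup_ts_t\le1-e^{\gamma/\varphi}<0$. ∎

### B.7 Proof of Theorem 4.1

**Lemma B.4.** *Let $z_{t+1}=\Pi_{[0,g_{t+1}]}(z_t\pm d_t+\zeta_t)$, with a fixed sign. Suppose $d_t\ge0$, $0<g_t\to g<\infty$, and $\sum_t\zeta_t$ converges. Then $z_t$ converges. If $\sum_td_t=\infty$, the limit is $g$ for the plus sign and $0$ for the minus sign.*

*Proof.* Let $e_s=\sup_{t\ge j\ge s}|N_t-N_j|+\sup_{j\ge s}|g_j-g|$, which tends to zero. Take the plus sign and $s<t$. Whenever $z_j<g_j$, the projection that produced $z_j$ did not decrease its argument. Sum from the last $j\in(s,t]$ with $z_j=g_j$, or from $s$ if there is none. This gives
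$$z_t\ge\min\Big\{z_s+\sum_{s\le j<t}d_j,\ g\Big\}-e_s.$$
Let $t\to\infty$, and then take the upper limit in $s$. Since $\limsup z_t\le g$, we get $\liminf z_t\ge\limsup z_t$, and the limit is $g$ if $\sum d_t=\infty$.

For the minus sign, the last visit to zero gives $z_t\le\max\{z_s-\sum_{s\le j<t}d_j,\,0\}+e_s$, and the conclusion follows in the same way. ∎

*Proof of Theorem 4.1.* Each coordinate follows a recursion of the form in Lemma B.4. For example, $v_t$ has
$$d_t=\varphi\eta_tk_t,\qquad\zeta_t=\eta_t\big((a_t-\varphi)k_t+a_t\xi_t\big).$$
The recursion for $k_t$ is also valid when $a_t=0$, because its upper limit does not decrease in those rounds. All four noise series are $L^2$-bounded martingales, so they converge almost surely. The lemma shows first that $v_t$ and $\bar v_t$ converge. The taker's upper limits then converge, and hence so do $k_t$ and $\bar k_t$.

*Bid side.* If $\bar v_\infty>0$, then $\sum\bar\eta'_t\bar v_t=\infty$, so $\bar k_\infty=0$. In every case $y_t\to0$.

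*Ask side.* If $v_\infty>0$, the lemma gives $k_\infty=f(v_\infty)>0$. If $k_\infty>0$, it gives $v_\infty=V$. The limit is therefore $(V,f(V))$ or $(0,0)$, and we exclude the latter.

If $\xi=\xi'=0$, then $v_t$ is nondecreasing. It is positive after the first ask update, because the run is not frozen.

Suppose $\xi$ is not almost surely zero. Set
$$S_s=\sum_{t\ge s}\eta_ta_t\xi_t,\qquad w_s^2=\sum_{t\ge s}\eta_t^2.$$
On the event that the limit is $(0,0)$, the upper constraints are eventually inactive. On that event $0=v_\infty\ge v_s+S_s\ge S_s$ for all large $s$.

On the other hand, $\mathbb ES_s^2=\varphi\,\mathbb E[\xi^2]\,w_s^2$. By (F4), Jensen's inequality and $L^2$ convergence, $\mathbb E|S_s|\ge c\varphi\,\mathbb E|\xi|\,w_s$. Since $S_s$ is centered, the Cauchy–Schwarz inequality gives
$$\mathbb P(S_s>0)\ge\frac{(\mathbb E|S_s|)^2}{4\,\mathbb ES_s^2}\ge c>0\quad\text{for all }s.$$
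So $\{S_s>0\text{ infinitely often}\}$ has positive probability. It is a tail event of an independent sequence, so it has probability one. This excludes $(0,0)$. If only $\xi'$ is nondegenerate, use the same argument with $k_t,\eta'_t,\xi'_t$, noting that the upper limit of $k_t$ tends to $f(0)=1$ on the event in question.

*Prices and wealth.* We have shown that $x_t\to Vf(V)$ and $y_t\to0$. Hence $\mu_t\to\mu^\star$, and (1) gives $M_T/T\to\mu^\star$. This convergence also holds in $L^1$, because $M_T/T$ is bounded.

With positive thresholds, each player's cash and inventory stay between positive constants, since the totals are conserved. Therefore, with a deterministic bound on the error,
$$\log W^p_T=(\log P_T)_++O(1),\qquad\log P_T=\log P_0+M_T+\sum_{t=1}^{T}\log\varepsilon_t.$$
The law of large numbers now gives the limit $J^\star$, almost surely and in $L^1$.

Finally, every feasible sequence with $v_t\le V$ satisfies $M_T\le\log(1+Vf(V))\sum_{t<T}b_t$. The same two identities then bound its growth rate by $J^\star$. ∎
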